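\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\At}{\tilde{\mathbf{A}}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{propos}{Proposition}

\begin{document}
\title{Universal Blind Compressed Sensing\\Over a Union of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when a block-structured dictionary and a set of one-block-sparse signals are determined by a few randomly chosen measurements of each signal. Earlier guarantees either fix the data before the measurements are drawn or assume that the data are generic. We prove that a single draw serves, simultaneously, all dictionaries and signals that satisfy explicit linear independence conditions. The clustering, the number of blocks and their sizes are determined as well. Let $N$ signals be shared evenly among $L$ blocks of size at most $k$, and let the measurements come from a pool of $M$ projections. Then $O(k\log(2kL)+\log N)$ measurements per signal suffice once each block is used by $\max(kM,4kL)$ signals. No coherence parameter enters, and the term $k\log k$ is shown to be necessary. We also give a condition under which the least-squares objective has no other global minimizer. It costs a factor $\sqrt L$ in the number of times each projection is used, and this factor is sharp up to logarithms.
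\end{abstract}

\section{Introduction}
In dictionary learning, signals $\mathbf{x}_1,\dots,\mathbf{x}_N\in\R^n$ are modeled as $\mathbf{x}_i=\D\s_i$, where the dictionary $\D$ and the sparse vectors $\s_i$ are both unknown. For fully observed signals, uniqueness follows from linear independence conditions on the atoms and the coefficients \cite{aharon,hillar}. In the block-sparse version \cite{ekb}, atoms are used in groups. If each signal uses one block, the signals lie in a union of subspaces.

Blind compressed sensing \cite{gleichman} asks for the same factorization given only
\begin{equation}\label{eq:meas}
\mathbf{y}_i=\A_i\D\s_i,\qquad i=1,\dots,N.
\end{equation}
Silva, Chen, Eldar, Sapiro and Carin \cite{silva} let each $\A_i$ consist of rows drawn at random from a pool of $M$ projections. Inpainting is the case in which the pool is the identity matrix. Their Theorem~1 applies matrix completion \cite{recht} to each block. For a block of size $k$ used by $N_0$ signals, it asks for
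\begin{equation}\label{eq:old}
32\beta\mu k\,(M+N_0)\log\big(2\max(M,N_0)\big)
\end{equation}
measurements, where $\mu$ is a coherence parameter and $\beta$ controls the failure probability. The data must be fixed before the measurements are drawn. In addition, the proof clusters the signals by rank tests on complete vectors, which are not observed. We show in Section~\ref{sec:unique} that its hypotheses do not determine the clustering.

Later work removes some of these restrictions. For one known cluster and a fixed incoherent matrix, the optimal order has recently been attained under standard incoherence alone \cite{hariri,yan}. Eriksson, Balzano and Nowak \cite{ebn} allow unknown clusters, at the price of a very large number of signals. Pimentel-Alarc\'on and Nowak \cite{pn} show that $O(kn)$ signals per subspace, with $O(k+\log n)$ entries each, suffice for \emph{generic} subspaces and signals. Theirs is the closest result to ours. It excludes a null set of data that is not described by conditions such as those of \cite{aharon}. Guarantees for general sparse signals under random linear measurements appear in \cite{radha}.

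In compressed sensing with a known dictionary, one draw of the measurements serves all sparse signals. Such a guarantee is called \emph{universal}. Bhojanapalli and Jain \cite{bj} prove one for a single subspace, using $O(\mu^2k^2\max(M,N))$ entries and a strengthened form of incoherence. They also show that ordinary incoherence is not enough. We know of no such guarantee for an unknown union of subspaces.

This paper provides one. For $L$ clusters of $N_0$ signals each, we replace (\ref{eq:old}) by
\begin{equation}\label{eq:new}
O\Big(\beta\,\big(k\log(2kL)+\log(MN)\big)\,(N_0+kM)\Big).
\end{equation}
The dictionary and the coefficients may be chosen after the measurement locations, and the clustering is part of the conclusion. Neither coherence nor genericity is assumed. In the regime of inpainting, where $N_0\ge\max(kM,4kL)$, the number of measurements per signal falls from order $\mu k\log N$ to order $k\log(2kL)+\log N$. We prove that the term $k\log k$, which is absent for generic data, is necessary here. The results concern identifiability, and we do not give an efficient algorithm.

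Several ideas in the proof come from earlier work. Counting zero patterns of polynomials \cite{rbg} was used against random graphs in \cite{alon}, following \cite{grw}, and sign patterns were used for matrix prediction in \cite{saj}. We combine this count with random sampling in matroids \cite{karger} and the ghost-sample method \cite{hw,kpw}. The plan of recovering most rows and columns and then repairing the others appears in \cite{kelner}, for one fixed low-rank matrix. Our repair step is an expansion argument in the style of \cite{ss}. The main new ingredient is Lemma~\ref{lem:main}, which controls all pairs from a family of subspaces at a cost proportional to the number of subspaces.

Section~\ref{sec:form} sets up the problem and proves two properties of random masks. Section~\ref{sec:unique} contains the uniqueness theorem, and Section~\ref{sec:ls} extends it to all least-squares minimizers. Lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} concludes.

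\section{Problem formulation}\label{sec:form}

\subsection{Preliminaries}
We write $[M]=\{1,\dots,M\}$. Logarithms are natural, and the constants in $O(\cdot)$ are absolute.

The pool is a matrix $\At\in\R^{M\times n}$ of rank $n$. The \emph{mask} $\Omega\subseteq[M]\times[N]$ contains each pair independently with probability $p$. We put $\Omega_i=\{u:(u,i)\in\Omega\}$, and $\A_i$ consists of the rows of $\At$ indexed by $\Omega_i$. Fix integers $k\ge1$ and $1\le L\le N$ and a real number $\beta\ge1$. Table~\ref{tab:not} defines the other parameters.

\begin{table}[h]
\caption{Notation}\label{tab:not}
\centering
\begin{tabular}{ll}
\hline
$N_0=N/L$ & Lower bound on the size of a cluster\\
$m=pM$ & Mean number of measurements of a signal\\
$\nu=pN_0$ & Mean number of uses of a projection among $N_0$ signals\\
$H=k\log(2kL)+\log(MN)$ & Order of the number of measurements required per signal\\
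$\theta=32\beta\log(MN)$ & Expansion parameter of Lemma~\ref{lem:exp}\\
\hline
\end{tabular}
\end{table}

\noindent{\bf Definition 1 (Model).} A model $(\D,\Sm)$ consists of a dictionary with blocks $\D[\ell]\in\R^{n\times k_\ell}$, $1\le k_\ell\le k$, and a matrix $\Sm=[\s_1\cdots\s_N]$ in which each column has exactly one nonzero block $\s_i[\ell]\in\R^{k_\ell}$. Its \emph{clusters} are the sets $\omega_\ell=\{i:\s_i[\ell]\ne\mathbf{0}\}$.

\medskip
\noindent{\bf Definition 2 (Equivalence).} Two models are equivalent if one is obtained from the other by permuting the blocks and changing bases, that is, replacing $\D[\ell]$ and $\s_i[\ell]$ by $\D[\ell]\mathbf{V}_\ell$ and $\mathbf{V}_\ell^{-1}\s_i[\ell]$ for invertible matrices $\mathbf{V}_\ell$.

\medskip
This is the equivalence used in \cite{silva}. Equivalent models have the same signals, subspaces and clusters. We do not need the blocks to be orthonormal.

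\subsection{Formulation as a high-rank completion problem}
Put $\F=\At\D$. The data (\ref{eq:meas}) are the entries of $\F\Sm$ on $\Omega$. Suppose that a second model, marked by hats, gives the same data. If $i\in\omega_\ell\cap\hat\omega_j$, the error
\begin{equation}\label{eq:err}
\F[\ell]\s_i[\ell]-\hat\F[j]\hat\s_i[j]
\end{equation}
lies in a sum of two subspaces and vanishes on $\Omega_i$. The matrix of all errors may have full rank, and a pair of blocks may share only $N_0/L$ signals. We therefore treat all pairs together.

\begin{lem}[Localization of errors]\label{lem:main}
There is an absolute constant $C_0$ with the following property. Let $N/(8L^2)\le\Delta\le N$ and $p\ge C_0\beta H(1/M+k/\Delta)$. With probability at least $1-\frac12(MN)^{-\beta}$, the following holds for every $2\le b\le2L$ and all subspaces $\mathcal U_1,\dots,\mathcal U_b\subseteq\R^M$ of dimension at most $k$.

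There are sets $T_{\ell j}\subseteq[M]$ with $|T_{\ell j}|\le M/16$, and at most $b\Delta$ \emph{exceptional} signals, such that for every other signal $i$ and all $\ell<j$, every vector of $\mathcal U_\ell+\mathcal U_j$ that vanishes on $\Omega_i$ is supported in $T_{\ell j}$.
\end{lem}

\begin{proof}
Fix $b$. Represent the subspaces as the column spaces of $M\times k$ matrices $\G=(\G_1,\dots,\G_b)$, which have $d=bkM$ entries in all. For a pair $g=(\ell,j)$ and $X\subseteq[M]$, let $\rk_g(X)$ be the rank of the rows of $[\G_\ell\ \G_j]$ indexed by $X$. Let
\[
\cl_g(X)=\{u:\rk_g(X\cup\{u\})=\rk_g(X)\}.
\]
A vector of $\mathcal U_\ell+\mathcal U_j$ that vanishes on $X$ also vanishes on $\cl_g(X)$.

We use the following theorem \cite{rbg} (see also \cite[Lemma~2.3]{alon}). Given $t$ real polynomials of degree at most $\delta$ in $d$ variables, the set of those that vanish at a point takes at most $\binom{t\delta+d}{d}$ values as the point varies. Now $\rk_g(X)$ is determined by the vanishing of $2k$ polynomials of degree at most $4k$, namely the sums of squares of the minors of each order. Hence, for a fixed list of at most $K$ pairs $(g,X)$, the list of ranks takes at most
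\begin{equation}\label{eq:count}
\binom{8k^2K+d}{d}\le\big(e+8ek^2K/d\big)^d
\end{equation}
values as $\G$ varies.

Set
\[
q=\frac{128k}{M},\qquad \lambda=2\Big\lceil\frac{9\beta H}{k}\Big\rceil,\qquad J=2^{\lambda/2},\qquad \sigma=\Big\lfloor\frac{p}{\lambda q}\Big\rfloor .
\]
Then $14\le\lambda\le21\beta H/k$ and $J\ge(2kL)^6\ge64kL^3$. For large $C_0$ we have $\sigma\ge1$, and in particular $q\le1$.

\emph{Step 1: choice of the sets.} Let $\Gamma\subseteq[M]$ contain each row independently with probability $q$, and put $\pi_{g,u}=\Pr[u\notin\cl_g(\Gamma)]$. For a fixed $g$, let $\xi_u$ be the indicator of $u\notin\cl_g(\Gamma\cap[u-1])$. It is independent of the event $u\in\Gamma$, and $\sum_{u\in\Gamma}\xi_u=\rk_g(\Gamma)\le2k$. Therefore
\[
\sum_u\pi_{g,u}\le\sum_u\mathbb E\,\xi_u\le 2k/q=M/64 .
\]
Call a tuple $(T_g)$ \emph{adapted} to $\G$ if, for every $g$,
\[
\{u:\pi_{g,u}>1/2\}\subseteq T_g\subseteq\{u:\pi_{g,u}>1/4\}.
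\]
In that case $|T_g|\le M/16$. Call $X\subseteq[M]$ \emph{deficient} if $\rk_g(X\cup T_g^c)>\rk_g(X)$ for some $g$. Equivalently, $T_g^c\not\subseteq\cl_g(X)$ for some $g$, so subsets of deficient sets are deficient. It suffices to find, for each $\G$, an adapted tuple for which at most $b\Delta$ of the sets $\Omega_i$ are deficient.

A \emph{piece} is the union of $\lambda$ independent copies of $\Gamma$. For an adapted tuple and each $g$, choose a basis among the rows indexed by $T_g^c$. Each of its at most $2k$ rows lies outside the closure of a piece with probability at most $2^{-\lambda}$. Thus
\begin{equation}\label{eq:piece}
\Pr[\text{a piece is deficient}]\le2kb^2\,2^{-\lambda}.
\end{equation}
Since $\sigma\lambda q\le p$, we may generate the mask so that each $\Omega_i$ contains $\sigma$ pieces, with all $N\sigma$ pieces independent.

\emph{Step 2: a small family of tuples.} Let $h=\lceil32\log(2b^2M)\rceil$. Given sets $\Gamma_1,\dots,\Gamma_h$, put $u$ in $T_g$ if $u\notin\cl_g(\Gamma_t)$ for more than $3h/8$ values of $t$. Suppose the $\Gamma_t$ are independent copies of $\Gamma$. By Hoeffding's inequality, the tuple fails to be adapted with probability at most $b^2Me^{-h/32}\le1/2$. By Markov's inequality, $\sum_t|\Gamma_t|>512kh$ with probability at most $1/4$.

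Let $\mathcal T$ be the family of all tuples produced by this rule from some $\G$ and some sets of total size at most $512kh$. This family does not depend on the mask, and we have shown that it contains a tuple adapted to each $\G$. There are at most $(Mh+1)^{512kh}$ choices of the sets. For each choice, (\ref{eq:count}) applies with $K=2b^2hM$. Hence
\begin{equation}\label{eq:family}
\log|\mathcal T|\le512kh\log(Mh+1)+d\log(e+16ekbh)=O(d\lambda).
\end{equation}
Here we used $h\log(Mh+1)=O(bM)$, $\log(kb)\le\lambda$, and $\log h\le\log k+h/k=O(\lambda)$.

\emph{Step 3: a ghost sample.} Put $z=b\Delta\sigma$ and
\[
\rho=\frac zd=\frac{\Delta\sigma}{kM}\ge\frac{p\Delta}{256k^2\lambda}\ge\frac{C_0}{5376}.
\]
Fix a tuple in $\mathcal T$. Let $\mathcal B$ be the event that, for some $\G$ to which this tuple is adapted, at least $z$ of the $N\sigma$ pieces are deficient. Generate each piece by drawing $J$ independent candidates and selecting one uniformly.

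Condition on the selected pieces and their positions. If $\mathcal B$ occurs, fix a witness $\G$. The unselected candidates are independent pieces, so by (\ref{eq:piece}) the expected number of deficient ones is at most
\[
JN\sigma\cdot2kb^22^{-\lambda}=z\cdot\frac N\Delta\cdot\frac{2kb}{J}\le\frac{32kL^3}{J}\,z\le\frac z2 .
\]
By Markov's inequality, $\Pr[\mathcal B]\le2\Pr[\mathcal B']$, where $\mathcal B'$ is the following event: for some $\G$, at least $z$ candidates are deficient, and at least half of the deficient candidates are selected.

To bound $\Pr[\mathcal B']$, condition instead on the array of candidates. The set of deficient positions is determined by at most $K=2b^2JN\sigma$ ranks, and $8k^2K/d\le256k^2L^3J\rho$. By (\ref{eq:count}), this set takes at most $\exp(O(d\lambda)+d\log\rho)$ values. For a given set of $t\ge z$ positions, the probability that at least half are selected is at most
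\[
2^tJ^{-t/2}\le(4/J)^{z/2}\le2^{-\lambda d\rho/8}.
\]
Together with (\ref{eq:family}), this shows that $\mathcal B$ occurs for some tuple in $\mathcal T$ with probability at most
\[
2\exp\big(O(d\lambda)+d\log\rho\big)\,2^{-\lambda d\rho/8}\le e^{-\lambda d}\le(MN)^{-18\beta b},
\]
provided that $C_0$, and hence $\rho$, is large enough. Outside this event at most $b\Delta$ sets $\Omega_i$ are deficient, since each of them contains $\sigma$ deficient pieces. Summing over $b$ completes the proof.
\end{proof}

The second property of the mask is a standard expansion estimate. A set $T$ of rows \emph{captures} the signal $i$ if $|\Omega_i\cap T|>m/2$. A set $Q$ of signals \emph{captures} the row $u$ if $u\in\Omega_i$ for more than $\nu/2$ signals $i\in Q$.

\begin{lem}[Expansion]\label{lem:exp}
Let $m,\nu\ge2\theta$ and $MN\ge4$. With probability at least $1-\frac12(MN)^{-\beta}$:
\begin{itemize}
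\item[(a)] every $T\subseteq[M]$ with $|T|\le M/8$ captures at most $\theta|T|/m$ signals;
\item[(b)] every $Q\subseteq[N]$ with $|Q|\le N_0/8$ captures at most $\theta|Q|/\nu$ rows.
\end{itemize}
The bound in (a) is at most $\theta N_0/(8\nu)\le N_0/16$.
\end{lem}

\begin{proof}
The empty set captures nothing. Fix $T$ of size $1\le t\le M/8$. Since $\mathbb E\,4^{|\Omega_i\cap T|}\le e^{3m/8}$, each signal is captured with probability at most $4^{-m/2}e^{3m/8}\le e^{-m/4}$, independently of the others. As $N\le e^{m/8}$, the probability that at least $j$ signals are captured is at most $e^{-jm/8}$. Hence (a) fails with probability at most $\sum_{t\ge1}M^te^{-\theta t/8}\le2(MN)^{-3\beta}$. Exchanging rows and signals gives the same bound for (b). The last assertion follows from $M/m=N_0/\nu$.
\end{proof}

\section{Uniqueness result}\label{sec:unique}
The hypotheses refer to three easier problems, in which the dictionary, the coefficients or the complete signals are known.

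\medskip
\noindent{\bf Definition 3 (Admissible model).} A model is admissible for the mask $\Omega$ if it has the following properties.
\begin{itemize}
\item[(i)] {\bf Separation:} For every $i$ and every $\s\ne\s_i$ with at most one nonzero block, $\A_i\D\s$ and $\A_i\D\s_i$ differ in more than $m/2$ entries.
\item[(ii)] {\bf Coverage:} For every block $\ell$, row $u$ and nonzero $\mathbf v\in\R^{k_\ell}$, more than $\nu/2$ signals satisfy $u\in\Omega_i$ and $\mathbf v^T\s_i[\ell]\ne0$.
\item[(iii)] {\bf Richness:} For every $\ell$ we have $|\omega_\ell|\ge N_0$, and the vectors $\s_i[\ell]$, $i\in E$, span $\R^{k_\ell}$ whenever $E\subseteq\omega_\ell$ and $|E|\ge|\omega_\ell|/(4L)$.
\end{itemize}
These properties are invariant under equivalence, and (iii) implies that there are at most $L$ blocks. With $m/2$ replaced by zero, (i) is necessary even when $\D$ is known. With $\nu/2$ replaced by zero and $M=n$, (ii) is necessary even when $\Sm$ is known. Corollary~\ref{cor:gp} gives sufficient conditions that do not mention the mask.

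\begin{lem}\label{lem:rank}
Suppose that the conclusions of Lemma~\ref{lem:exp} hold, that a model satisfies (i) and (iii), and that $|T|\le M/8$. After the rows in $T$ are deleted, every block $\F[\ell]$ has full column rank, and no two blocks have the same column space.
\end{lem}

\begin{proof}
Choose $i\in\omega_\ell$ that is not captured by $T$. A kernel vector of the shortened block, or a second block with the same column space, would give $\s\ne\s_i$ with at most one nonzero block and $\F\s=\F\s_i$ outside $T$. This contradicts (i).
\end{proof}

\begin{thm}[{\bf Universal uniqueness}]\label{thm:main}
There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:rate}
p\ \ge\ C\beta\,\big(k\log(2kL)+\log(MN)\big)\Big(\frac1M+\frac{k}{N_0}\Big),
\end{equation}
then the following holds with probability at least $1-(MN)^{-\beta}$. For every pool $\At$ of rank $n$, any two admissible models with the same measurements are equivalent. Only one of the two models needs to satisfy (ii).
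\end{thm}

\begin{proof}[Proof of Theorem 1]
Assume the conclusions of Lemma~\ref{lem:main}, with $\Delta=N_0/8$, and of Lemma~\ref{lem:exp}. The rest of the argument is deterministic. Let $(\D,\Sm)$ be admissible, and let $(\hat\D,\hat\Sm)$ satisfy (i) and (iii) and give the same measurements.

Call blocks $\ell$ and $j$ of the two models \emph{identical} if $\omega_\ell=\hat\omega_j$ and, after a change of basis, $\F[\ell]=\hat\F[j]$ and $\s_i[\ell]=\hat\s_i[j]$ for all $i$. Remove all identical pairs together with their signals. If no signal remains, the models are equivalent, because $\At$ is injective. Suppose that $N'>0$ signals remain, in $a$ clusters of the first model and $\hat a$ clusters of the second. We will find one more identical pair, which is a contradiction.

Apply Lemma~\ref{lem:main} to the column spaces of the $a+\hat a$ remaining blocks. Since $N'\ge\max(a,\hat a)N_0$, at most $N'/4$ signals are exceptional. Let $E_{\ell j}$ consist of the non-exceptional signals in $\omega_\ell\cap\hat\omega_j$. Summing over the remaining pairs,
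\[
\sum_{\ell,j}|E_{\ell j}|\ge\frac{3N'}4>\frac{N'}2\ge\sum_{\ell,j}\frac{|\omega_\ell|+|\hat\omega_j|}{4L}.
\]
So some pair has $|E_{\ell j}|\ge(|\omega_\ell|+|\hat\omega_j|)/(4L)$. By (iii), the coefficients of these signals span the coefficient space of both blocks. Their errors (\ref{eq:err}) are supported in one set of at most $M/16$ rows. Outside that set, $\F[\ell]$ and $\hat\F[j]$ therefore have the same column space, and both have full column rank by Lemma~\ref{lem:rank}. Hence they have the same size. After a change of basis, the set $T$ of rows in which they differ has at most $M/16$ elements.

Let $Q$ be the set of signals captured by $T$, so that $|Q|\le\theta|T|/m\le N_0/16$. Take $i\in\omega_\ell\setminus Q$. Placing $\s_i[\ell]$ in block $j$ of the second model reproduces all but at most $m/2$ entries of $\mathbf y_i$. By (i) for that model, $i\in\hat\omega_j$ and $\hat\s_i[j]=\s_i[\ell]$. In the same way, (i) for the first model gives $\hat\omega_j\setminus Q\subseteq\omega_\ell$.

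Now take $u\in T$, and let $\mathbf v^T\ne\mathbf 0$ be row $u$ of $\F[\ell]-\hat\F[j]$. If $i\in\omega_\ell\setminus Q$ and $u\in\Omega_i$, equality of the measurements gives $\mathbf v^T\s_i[\ell]=0$. By (ii), $Q$ captures $u$. Lemma~\ref{lem:exp} yields
\[
|T|\le\frac{\theta}{\nu}|Q|\le\frac{\theta^2}{m\nu}|T|\le\frac{|T|}4 .
\]
Thus $T$ and $Q$ are empty, and the blocks $\ell$ and $j$ are identical.
\end{proof}

\noindent{\bf Definition 4 (General position).} A model is in general position if two conditions hold. First, for $\ell\ne j$, any $k_\ell+k_j$ rows of $[\F[\ell]\ \F[j]]$ are linearly independent (for a single block, any $k_1$ rows of $\F$). Second, any $k_\ell$ of the vectors $\s_i[\ell]$, $i\in\omega_\ell$, are linearly independent.

\begin{cor}\label{cor:gp}
Assume (\ref{eq:rate}) and $N_0\ge4kL$. Let $\mathcal M$ be the class of all models in general position whose clusters have at least $N_0$ signals. Fix a partition of $[N]$ into sets of size at least $N_0$. With probability at least $1-2(MN)^{-\beta}$, every model in $\mathcal M$ with these clusters is admissible, and it is equivalent to every model in $\mathcal M$, with any clusters, that gives the same measurements.
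\end{cor}

\begin{proof}
By the Chernoff bound, except with probability $Ne^{-m/32}+MLe^{-\nu/32}\le(MN)^{-\beta}$, every signal has at least $3m/4$ measurements and every row is measured at least $3\nu/4$ times in each set of the fixed partition. We also have $m,\nu\ge8k$.

For a model in $\mathcal M$ and $\s$ as in (i), the vector $\F(\s-\s_i)$ has fewer than $2k$ zeros. This gives (i). Property (iii) holds because $|\omega_\ell|/(4L)\ge k$. A nonzero $\mathbf v$ is orthogonal to fewer than $k$ of the vectors $\s_i[\ell]$, $i\in\omega_\ell$. This gives (ii) for models with the fixed clusters. Now apply Theorem~\ref{thm:main}.
\end{proof}

The partition in the corollary is not known to the decoder. It is fixed in advance only to exclude a cluster made of signals that all miss the same row.

The second condition of Definition~4 is the non-degeneracy hypothesis of \cite{silva}. The spark hypothesis of \cite{silva} makes the atoms of any two blocks independent. For every fixed dictionary with that property, the first condition holds almost surely when $\At$ is Gaussian or uniformly distributed orthogonal. For these pools, then, the corollary needs no further assumption on the dictionary or the coefficients. For the identity pool, general position and incoherence are different conditions, and neither implies the other.

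Some condition on pairs of blocks is unavoidable. Take $\At=\mathbf I$, two blocks consisting of the atoms $(1,1,\dots,1)^T/\sqrt n$ and $(-1,1,\dots,1)^T/\sqrt n$, and unit coefficients. The atoms are independent, and both clusters have coherence one. Yet a signal whose first entry is missing fits either block. Theorem~1 of \cite{silva} must therefore be read with the clustering given.

Finally, we compare the counts for equal clusters with $N_0\ge4kL$. The order of (\ref{eq:new}) is at most that of (\ref{eq:old}) if $N_0\ge kM$ or if $k\log(2kL)\le\log(MN)$. When both inequalities hold, it is smaller by a factor $\mu k$. When neither holds, the term $k^2M\log(2kL)$ can make it larger.

\section{Least-squares result}\label{sec:ls}
Theorem~\ref{thm:main} identifies the true model among the admissible models that fit the data. The estimator proposed in \cite{silva} does not test admissibility. It seeks a solution of
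\begin{equation}\label{eq:ls}
\min_{\hat\D,\hat\Sm}\ \sum_{i=1}^N\|\mathbf y_i-\A_i\hat\D\hat\s_i\|_2^2\quad\text{s.t. each $\hat\s_i$ has at most one nonzero block.}
\end{equation}
A higher sampling rate excludes all spurious global minimizers.

\begin{thm}[{\bf Uniqueness of the global minimizer}]\label{thm:ls}
There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:rate2}
p\ \ge\ C\beta H\Big(\frac1M+\frac{k\sqrt L}{N_0}\Big),
\end{equation}
then the following holds with probability at least $1-(MN)^{-\beta}$. Let $(\D,\Sm)$ be any admissible model whose blocks all have size $k$. Then every global minimizer of (\ref{eq:ls}), over dictionaries with the same number of blocks of size $k$, is equivalent to $(\D,\Sm)$.
\end{thm}

\begin{proof}[Proof of Theorem 2]
Assume the conclusions of Lemma~\ref{lem:main}, with $\Delta=N_0/(8\sqrt L)$, and of Lemma~\ref{lem:exp}. By (\ref{eq:rate2}), $\eta=\theta/\nu\le1/(20\sqrt L)$. A minimizer fits the data exactly. Since $\mathbf y_i\ne\mathbf 0$ by (i), each $\hat\s_i$ has exactly one nonzero block.

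Say that $\hat\F[j]$ is \emph{near} $\F[\ell]$ if, after a change of basis, they differ in at most $M/16$ rows. By Lemma~\ref{lem:rank}, an estimated block is near at most one true block. We also have the following fact.
\begin{itemize}
\item[($*$)] Let Lemma~\ref{lem:main} be applied to a family that contains both blocks. If $\hat\F[j]$ is not near $\F[\ell]$, then $\omega_\ell\cap\hat\omega_j$ contains fewer than $|\omega_\ell|/(4L)$ non-exceptional signals.
\end{itemize}
Otherwise (iii) gives a matrix $\mathbf V$ with $\F[\ell]=\hat\F[j]\mathbf V$ outside at most $M/16$ rows, and $\mathbf V$ is invertible by Lemma~\ref{lem:rank}.

Take a maximal matching of near pairs, and let $a$ be the number of unmatched blocks on each side. Relabel the blocks and change bases so that the matched pairs have the form $(\ell,\ell)$ and differ exactly on sets $T_\ell$ of at most $M/16$ rows. For matched $\ell$, put
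\[
Q_\ell=\{i\in\omega_\ell:\hat\s_i\ne\s_i\},\qquad \gamma_\ell=\theta|T_\ell|/m,\qquad\text{and let }\ \gamma=\sum_\ell\gamma_\ell .
\]
By (i), any $i\in\hat\omega_\ell$ with $\hat\s_i\ne\s_i$ is captured by $T_\ell$. Thus the matched estimated blocks together hold at most $\gamma$ signals with $\hat\s_i\ne\s_i$.

By (ii), $Q_\ell$ captures every row of $T_\ell$, as in the proof of Theorem~\ref{thm:main}. If $|Q_\ell|\le N_0/8$, then $\gamma_\ell\le|T_\ell|\le\eta|Q_\ell|$. In all cases $\gamma_\ell\le\eta N_0/8$. Hence
\begin{equation}\label{eq:gain}
\gamma\le\eta\sum_{\ell\text{ matched}}\min(|Q_\ell|,N_0).
\end{equation}

We bound this sum according to where the signals of the sets $Q_\ell$ are assigned. Those assigned to matched blocks contribute at most $\gamma$. If $a=0$ there are no others. If $a\ge1$, apply Lemma~\ref{lem:main} to all blocks of both dictionaries. The other contributions are as follows.
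\begin{itemize}
\item Exceptional signals contribute at most $2L\Delta=\sqrt L\,N_0/4$.
\item At most $a$ true blocks have an unmatched estimated block near them. Their terms contribute at most $aN_0$.
\item By ($*$), the remaining signals contribute at most $aN/(4L)=aN_0/4$.
\end{itemize}
For every $a\ge0$, (\ref{eq:gain}) therefore gives $\gamma\le\eta(\gamma+2a\sqrt L\,N_0)$, and so
\begin{equation}\label{eq:gamma}
\gamma\le4\eta a\sqrt L\,N_0\le aN_0/5 .
\end{equation}

Suppose that $a\ge1$. The unmatched true blocks have $N'\ge aN_0$ signals. Apply Lemma~\ref{lem:main} to the $2a$ unmatched blocks alone. At most $2a\Delta\le N'/4$ of these signals are exceptional. By maximality of the matching and ($*$), at most $N'/4$ others are assigned to unmatched blocks. So at least $N'/2$ are assigned to matched blocks, and all of them have $\hat\s_i\ne\s_i$. This gives $\gamma\ge aN_0/2$, contradicting (\ref{eq:gamma}).

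Thus $a=0$ and $\gamma=0$. Every $T_\ell$ is empty, and $\hat\s_i=\s_i$ for all $i$.
\end{proof}

\section{Converse results}\label{sec:lower}
In this section $\At$ is the identity matrix. The term $\log N$ in the number of measurements per signal is necessary: if $p\le1/2$ and $m\le\frac14\log N$, some signal receives no measurement with probability tending to one. The next result shows that $k\log k$ is also necessary, even with far more than $kM$ signals. Its construction sums rank-one matrices supported on unobserved rectangles, as in the coloring bound for minrank \cite[Remark~1.3]{alon}.

\begin{propos}[{\bf Necessity of $k\log k$}]
Let $k\to\infty$, $L=1$, $M=k\lceil\log^2k\rceil$, $M\le N\le\exp(k^{1/4})$ and $m=\frac1{200}k\log k$. With probability tending to one, there are two inequivalent admissible models in general position with the same measurements.
\end{propos}

\begin{proof}[Proof of Proposition 1]
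Let $w=\lceil\sqrt k\rceil$ and $t=k+w$. Let each row choose six independent uniform labels in $[t]$, and let $R_c$ be the set of rows that chose $c$. By the Chernoff bound, $1\le|R_c|\le10M/k$ for all $c$ with probability tending to one. The probability that, for some $j\le w$, some $j$ rows have all their labels in a set of size $j$ is at most
\[
\sum_{j=1}^{w}\big(Mt(w/t)^6\big)^j=o(1).
\]
Before drawing the mask, fix labels for which the size bounds hold and this event does not occur.

Say that signal $i$ \emph{avoids} $c$ if $\Omega_i\cap R_c=\emptyset$. This has probability at least $e^{-20m/k}=k^{-1/10}$. Each $R_c$ meets at most $50M/k$ others, so any $w$ labels include at least $wk/(51M)$ with pairwise disjoint sets. For large $k$, a signal therefore avoids none of $w$ given labels with probability at most $\exp(-k^{1/3})$. A set of $j\le k$ labels omits at least $w$ labels. So the probability that, for some $j\le k$, some $j$ signals avoid only labels in a set of size $j$ is at most
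\[
\sum_{j=1}^{k}\big(Nt\,e^{-k^{1/3}}\big)^j=o(1).
\]
Assume that this does not occur.

Let $\mathbf U\in\R^{M\times t}$ have generic entries at the positions $(u,c)$ with $u\in R_c$, and zeros elsewhere. Let $\mathbf B\in\R^{t\times N}$ have generic entries at the positions $(c,i)$ where $i$ avoids $c$, and zeros elsewhere. By Hall's theorem, any $w$ rows of $\mathbf U$ are independent, and so are any $k$ columns of $\mathbf B$. The product $\mathbf{UB}$ vanishes on $\Omega$. It is nonzero, because every signal avoids some label and no $R_c$ is empty.

Append $k-w$ generic columns to $\mathbf U$ and $k-w$ zero rows to $\mathbf B$. The product is unchanged, the inner dimension is $2k$, and any $k$ rows of $\mathbf U$ are now independent. Take a generic invertible matrix $[\mathbf V_1\ \mathbf V_2]$ with two blocks of $k$ columns, and let $\mathbf W_1,\mathbf W_2$ be the corresponding row blocks of its inverse. Consider the models
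\[
(\mathbf U\mathbf V_1,\ \mathbf W_1\mathbf B)\qquad\text{and}\qquad(-\mathbf U\mathbf V_2,\ \mathbf W_2\mathbf B).
\]
Each $k\times k$ minor of these four factors is a nonzero rational function of $[\mathbf V_1\ \mathbf V_2]$, so both models are in general position. Their signal matrices differ by $\mathbf{UB}$. Hence they are inequivalent and give the same measurements. Since $\nu\ge m$ and $m/(k+\log(MN))\to\infty$, the argument of Corollary~\ref{cor:gp} shows that both are admissible with probability tending to one.
\end{proof}

The gap between (\ref{eq:rate}) and (\ref{eq:rate2}) is also real.

\begin{propos}[{\bf Necessity of $\sqrt L$}]
Let $M\to\infty$, $k=1$, $m=\log^2M$, $N_0=\lfloor M^2/m^4\rfloor$ and $L=N_0+1$, so that $\nu\sim\sqrt L/\log^2M$. With probability tending to one, there is an admissible model with $L$ blocks for which (\ref{eq:ls}) has an inequivalent global minimizer with $L$ blocks. In particular, Theorem~\ref{thm:ls} is false if $\sqrt L$ is replaced by $\sqrt L/\log^4L$.
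\end{propos}

\begin{proof}[Proof of Proposition 2]
Fix clusters $\omega_0,\dots,\omega_{N_0}$ of size $N_0$. With probability tending to one, every signal has between $3m/4$ and $2m$ measurements, and every row is measured between $3\nu/4$ and $2\nu$ times in each cluster.

For $1\le j\le N_0$, let $T_j$ be the set of rows measured by the $j$th signal of $\omega_0$. Put
\[
Q_j=\{i\in\omega_j:\Omega_i\cap T_j\ne\emptyset\},\qquad R_j=\bigcup_{i\in Q_j}\Omega_i,\qquad R_0=\emptyset .
\]
On the event above, $|R_j|\le8m^2\nu\le8M/m$. If $i\notin\omega_0\cup\omega_j$, then $\Omega_i$ is independent of $R_j$. Given a set $R_j$ of size at most $8M/m$, the variable $|\Omega_i\cap R_j|$ is binomial with mean at most $8$, and it exceeds $m/8$ with probability $O(e^{-m/8})$. There are at most $M^6$ pairs $(i,j)$, so with probability tending to one this happens for none of them.

Let all active coefficients equal one. Let the atom $\mathbf d_j$ equal one on $R_j$, and choose all other entries of all atoms generically. For $\ell\ne j$, the entrywise ratios of $\mathbf d_\ell$ to $\mathbf d_j$ equal one on $R_\ell\cap R_j$. Elsewhere they are pairwise distinct and different from one. A multiple of $\mathbf d_j$ therefore matches at most $m/8$ measurements of a signal in $\omega_\ell$, and a wrong multiple of $\mathbf d_\ell$ matches none. This proves (i). Property (ii) follows from the row counts, and (iii) is immediate for $k=1$.

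Now let $\hat{\mathbf d}_0$ be the all-ones vector. For $j\ge1$, let $\hat{\mathbf d}_j$ equal $\mathbf d_0$ on $T_j$ and $\mathbf d_j$ elsewhere. Assign the $j$th signal of $\omega_0$ and the signals of $\omega_j\setminus Q_j$ to $\hat{\mathbf d}_j$. Assign the signals of all sets $Q_j$ to $\hat{\mathbf d}_0$. With unit coefficients, this model reproduces every measurement. It is not equivalent to the first, since no $\mathbf d_j$ is a multiple of $\hat{\mathbf d}_0$.

The last assertion follows because $H=O(\log M)$ and $\log L\sim2\log M$.
\end{proof}

\section{Conclusion}\label{sec:concl}
One random mask determines every admissible dictionary and set of one-block-sparse signals, together with the clustering and the block structure. When each block is used by enough signals, $O(k\log(2kL)+\log N)$ measurements per signal suffice, and both $k\log k$ and $\log N$ are necessary. Excluding all spurious least-squares minimizers costs a further factor $\sqrt L$ in the number of uses of each projection, which is sharp up to logarithms. We do not know whether the term $k\log L$, or the factor $k$ in the second term of (\ref{eq:rate}), can be removed. Efficient decoding at these rates and stability under noise also remain open.

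\end{document}
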